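# A short proof of the partitioning theorem for mixed-variables programming problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the mixed-variables programming problem

$$\max\{c^Tx+f(y)\mid Ax+F(y)\le b,\ x\ge 0,\ y\in S\}. \tag{1.1}$$

Here $A$ is a real $(m,p)$ matrix, $b\in R^m$ and $c,x\in R^p$. The set $S\subset R^q$ and the functions $f:S\to R$ and $F:S\to R^m$ are arbitrary. The partitioning theorem of Benders [2, Theorem 3.1] replaces (1.1) by a problem in $y$ and one scalar variable, followed by a linear programming problem in $x$. We prove all four assertions of that theorem using elementary linear algebra alone.

Benders deduces the theorem from Farkas' lemma. Conversely, that lemma is a special case of the theorem (see Sect. 5), so citing it leaves out the difficult part. A complete proof must therefore be compared with Benders' deduction together with a proof of Farkas' lemma.

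Several short proofs of that lemma are available. Kager [9] shows that a finitely generated cone is closed and then takes a nearest point. Gale [7] and Bartl [1] use an induction in which a transformed system is constructed and its multipliers are carried back to the given one. So does Fourier–Motzkin elimination, from which Martin [10] develops Benders' method.

Closest to the present argument are two proofs which start, as it does, from a minimal unsolvable subsystem. Conforti, Di Summa and Zambelli [4] (see von Stengel [13, Sect. 10]) turn its inequalities into equations by induction, apply the alternative for linear equations, and determine the signs of the multipliers. Ben-Tal and Nemirovski [3] treat the homogeneous lemma. They show that the target vector lies in the span of the remaining normals, prove by Helly's theorem that these normals are independent, and determine the signs. The inhomogeneous form needed here takes a further reduction.

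The idea of our proof is to look at the *slack vectors* of a minimal unsolvable subsystem. One linear independence argument shows that they fill a hyperplane, and the coefficients of this hyperplane are the required multipliers. No limit is taken, no variable is eliminated, and no transformed system is constructed. The induction of [4] is not needed, nor are the span argument, Helly's theorem and the reduction to the homogeneous case in [3]. This is the sense in which the proof is simpler. The same hyperplane also shows that finitely many of Benders' constraints suffice (Sect. 4), for which [2] cites a second result, the finite generation of polyhedral cones.

The ingredients are not new. Splitting a linear relation according to signs is the device of Radon's proof [12] of Helly's theorem. The structure of minimal unsolvable systems goes back to Motzkin [11] and Fan [5]. Their connection with extreme multipliers is described by Gleeson and Ryan [8], and was applied to Benders' method by Fischetti, Salvagnin and Zanette [6]. The contribution here is the shortened argument obtained by applying Radon's device directly to the slack vectors.

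## 2 Preliminaries

Inequalities between vectors hold componentwise. Subscripts denote components, superscripts distinguish vectors, and $e^i$ is the $i$-th unit vector. The symbols $x_0$ and $u_0$ denote additional scalars.

An affine subspace is a translate of a linear subspace. We use two facts from linear algebra.

(a) The image of an affine map is an affine subspace. It contains every linear combination of its points whose coefficients sum to one.

(b) An affine subspace of $R^n$ which contains $n$ linearly independent vectors, but not the origin, has the form $\{v\mid z^Tv=-1\}$. Indeed, its dimension is at least $n-1$ and it is not $R^n$, so it is a hyperplane missing the origin.

As in [2], put

$$C=\{(u_0,u)\in R\times R^m\mid A^Tu-cu_0\ge 0,\ u\ge 0,\ u_0\ge 0\}. \tag{2.1}$$

Let $G$ be the set of all $(x_0,y)\in R\times S$ which satisfy

$$u_0x_0+u^TF(y)-u_0f(y)\le u^Tb \tag{2.2}$$

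for every $(u_0,u)\in C$.

## 3 The partitioning theorem

**Lemma 3.1.** Let $g_1,\dots,g_n$ be affine functions on $R^p$. Suppose that the system $g_1(x)\ge0,\dots,g_n(x)\ge0$ has no solution, while every proper subsystem has one. Then the set of slack vectors

$$V=\{(g_1(x),\dots,g_n(x))\mid x\in R^p\}$$

is a hyperplane $\{v\mid z^Tv=-1\}$ with $z\ge0$.

*Proof.* By assumption, $V$ contains no non-negative vector, but for each $i$ it contains a vector $v^i$ whose components other than the $i$-th are non-negative.

The vectors $v^1,\dots,v^n$ are linearly independent. Otherwise, take a linear relation between them with at least one positive coefficient. Separating its terms by sign and scaling, we obtain

$$\sum_{i\in I}\lambda_iv^i=\sum_{i\notin I}\lambda_iv^i,\qquad \lambda\ge0,\qquad \sum_{i\in I}\lambda_i=1,$$

where an empty sum is zero. The left side shows that this vector lies in $V$. For every $j$, the side in which $v^j$ does not occur shows that its $j$-th component is non-negative. This is impossible.

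Since $0\notin V$, fact (b) gives $V=\{v\mid z^Tv=-1\}$. If some $z_i$ were negative, $V$ would contain the non-negative vector $-e^i/z_i$. ∎

**Theorem 3.1** (Benders). Consider the problem

$$\max\{x_0\mid (x_0,y)\in G\} \tag{3.1}$$

and, for a given $\bar y\in S$, the linear programming problem

$$\max\{c^Tx\mid Ax\le b-F(\bar y),\ x\ge0\}. \tag{3.2}$$

(1) Problem (1.1) is infeasible exactly when (3.1) is infeasible, that is, when $G$ is empty.

(2) Problem (1.1) is feasible but has no optimum solution exactly when the same holds for (3.1).

(3) Let $(\bar x,\bar y)$ be optimal for (1.1), and put $\bar x_0=c^T\bar x+f(\bar y)$. Then $(\bar x_0,\bar y)$ is optimal for (3.1) and $\bar x$ is optimal for (3.2).

(4) Let $(\bar x_0,\bar y)$ be optimal for (3.1). Then (3.2) is feasible and attains the maximum $\bar x_0-f(\bar y)$. For every optimum solution $\bar x$ of (3.2), the pair $(\bar x,\bar y)$ is optimal for (1.1), with value $\bar x_0$.

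*Proof.* Fix $(x_0,y)\in R\times S$ and consider the following inequalities in $x$:

$$c^Tx+f(y)-x_0\ge0,\qquad b-F(y)-Ax\ge0,\qquad x\ge0. \tag{3.3}$$

Adding their left sides with multipliers $u_0$, $u$ and $w$ gives

$$(w-A^Tu+cu_0)^Tx+\big[u^Tb-u^TF(y)+u_0f(y)-u_0x_0\big]. \tag{3.4}$$

The non-negative multipliers which make (3.4) constant in $x$ are precisely those with $(u_0,u)\in C$ and $w=A^Tu-cu_0$. The constant is then the slack in (2.2). Thus $(x_0,y)\in G$ means that no non-negative combination of the left sides of (3.3) is a negative constant.

If (3.3) has a solution, there is clearly no such combination. If it has none, Lemma 3.1 applied to a minimal unsolvable subsystem supplies one, the other inequalities receiving multiplier zero. Hence

$$G=\{(x_0,y)\mid x_0\le c^Tx+f(y)\text{ for some }x\text{ with }(x,y)\text{ feasible for (1.1)}\}. \tag{3.5}$$

By (3.5), the objective values of (3.1) are the numbers which are less than or equal to some objective value of (1.1). So if either problem is feasible, both are, and if either attains a maximum, both attain the same maximum. This proves (1) and (2) and, with (3.5), the first assertion of (3).

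Now let $(\bar x_0,\bar y)$ be optimal for (3.1), so that $\bar x_0$ is also the maximum in (1.1). Every feasible $x$ of (3.2) then satisfies $c^Tx+f(\bar y)\le\bar x_0$, and by (3.5) at least one gives equality. Therefore (3.2) has maximum $\bar x_0-f(\bar y)$, attained at exactly those $x$ for which $(x,\bar y)$ is optimal for (1.1). This proves (4) and the rest of (3). ∎

## 4 A finite set of constraints

The proof of the theorem is complete, and it did not require a finite description of $G$. Such a description is needed for computation, and Lemma 3.1 provides it as well.

**Corollary 4.1.** There is a finite set $Q\subset C$, depending only on $A$ and $c$, such that $G$ consists of the points of $R\times S$ which satisfy (2.2) for all $(u_0,u)\in Q$. Each point of $Q$ spans an extreme halfline of $C$.

*Proof.* For a subset $J$ of the $1+m+p$ indices of the inequalities (3.3), let $L_J$ be the linear space of vectors $(u_0,u,w)$ which vanish outside $J$ and satisfy $w=A^Tu-cu_0$. Whenever $L_J$ is a line spanned by a non-negative vector, choose one such vector and put its part $(u_0,u)$ into $Q$. This defines a finite subset of $C$ in terms of $A$ and $c$.

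Let $(x_0,y)\in R\times S$ lie outside $G$. By (3.5), the system (3.3) is unsolvable. Let $J$ index a minimal unsolvable subsystem, and take $V$ and $z$ from Lemma 3.1. By (3.4), the elements of $L_J$ correspond to the linear forms which are constant on $V$. Since $V$ is the hyperplane $z^Tv=-1$, the space $L_J$ is the line spanned by $z$, extended by zeros. The vector chosen for $J$ is a positive multiple of $z$, so it makes (3.4) a negative constant. Thus $(x_0,y)$ violates (2.2) for a point of $Q$. The converse inclusion follows from $Q\subset C$.

Finally, suppose that the point of $Q$ chosen for $J$ is a sum of two points of $C$. Their vectors $(u_0,u,A^Tu-cu_0)$ are non-negative and have a sum which vanishes outside $J$. Both therefore lie on the line $L_J$, which proves extremality. ∎

## 5 Special cases and variants

(a) *Farkas' lemma.* Let $S$ be a single point, and let $c$, $f$ and $F$ vanish. Then $G$ is non-empty exactly when $u^Tb\ge0$ for all $u\ge0$ with $A^Tu\ge0$: take $u_0=0$ for necessity and $x_0=0$ for sufficiency. Item (1) of Theorem 3.1 says that this condition is equivalent to the solvability of $Ax\le b$, $x\ge0$, which is Farkas' lemma.

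(b) *Variables unrestricted in sign.* The opening formula of [2] does not display the condition $x\ge0$. That condition is imposed in Sect. 3 of [2], where the theorem is stated, and it is the one to which the cone (2.1) corresponds. If a variable $x_j$ is to be unrestricted, omit $x_j\ge0$ from (1.1), (3.2) and (3.3), put $w_j=0$, and require equality in the $j$-th component of $A^Tu-cu_0\ge0$ in (2.1). The proofs of Theorem 3.1 and Corollary 4.1 are otherwise unchanged.

(c) *Ordered fields.* The proofs use only field operations, comparisons and finite choices. All the results therefore hold with $R$ replaced by any ordered field, for instance the rational numbers.
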